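# Exact Timeliness of Information for Two Exponential Queues in Tandem under Arbitrary Renewal Task Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A computation-intensive status update becomes useful only after it has been transmitted and processed. Qin et al. modeled these stages as two first-come first-served exponential queues in tandem and derived the timeliness of information under Poisson task generation. In this paper, we remove the Poisson assumption. For every renewal generation process under which both queues are stable, we obtain exact expressions for the Laplace transform of the age, the process-related timeliness of a Gauss–Markov source, and the distribution of the end-to-end system time. We also obtain the average age, which is finite when the generation intervals have a finite second moment. The expressions involve a few scalar roots and the conformal map of one explicit planar domain, for which we give a geometrically convergent iteration. The map drops out for Poisson and for periodic generation. An example with Erlang intervals shows that the system time need not have a rational transform.

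## I. Introduction

In an edge-assisted control system, a device samples a physical process and sends a perception task to a server, which extracts the status. The quality of control depends on the age of the latest extracted status. This age is shaped by task generation as well as by transmission and computation.

Qin et al. [1] call the average age the *timeliness of information* (ToI). Their Propositions 1 and 2 give the ToI and a process-related version at the edge tier when tasks form a Poisson process. Many devices behave differently. They sample on a clock, wait for several sensors, or keep every $k$-th measurement. The input of the computation queue is then generally not a renewal process, and the Burke-type independence behind the Poisson analysis is lost.

In this paper, we keep the two exponential stages of [1] and solve the model for an arbitrary distribution of the generation interval.

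### A. Related Works

*1) AoI for Tandem Queues:* The queueing analysis of the age of information (AoI) began with [2]. Inoue et al. [3] related the age distribution to those of the delay and the peak age, and solved the single GI/M/1 queue. For two exponential queues with Poisson input, the average age appears in [1], [4], [5], and the peak age distribution in [6]. For periodic input over two hops, Champati et al. [7] bounded the age violation probability.

*2) Tandem Queues with Renewal Input:* For the GI/M/1 – ·/M/1 tandem, Ganesh and Anantharam [8] found the decay rate of the second queue length. Ciucu and Mehri [9] gave polynomial-exponential bounds on the end-to-end delay, which are exact for Poisson input. We know of no earlier exact formula for the age or the delay of this tandem under general renewal input.

*3) Analytical Tools:* Reducing a two-queue problem to a boundary value problem is due to Fayolle and Iasnogorodski [10] and Cohen and Boxma [11]. In particular, restricting a symmetric kernel to complex conjugate zeros is an idea from [11]. Blanc et al. [12] solved a different tandem, with Poisson input and a general first server. Our eigenfunctions are the two-particle Bethe functions of the exclusion process with particle-dependent rates [13]. We also use Weber's interchangeability theorem [14] and Loynes' construction [15]. Our iteration is a relative of Theodorsen's method [16].

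### B. Contributions

For two stable queues with independent exponential services and renewal task generation, we prove the following.

- We derive the exact ToI and process-related ToI (Propositions 1 and 2). The edge-tier Propositions 1 and 2 of [1] are the Poisson case.
- We derive the exact distribution of the end-to-end system time (Proposition 3), for which [9] gives bounds.
- We show that the conformal map in these formulas is the fixed point of an explicit contraction (Proposition 4). For unequal service rates, we also give two-sided bounds that avoid the map.

Sec. II describes the system. Sec. III defines the metrics and the functional in which the results are expressed. Sec. IV derives the results, Sec. V evaluates them, and Sec. VI concludes.

## II. System Architecture

A device generates tasks indexed by $n\in\mathbb Z$. The interval between tasks $n-1$ and $n$ is $X_n$. The intervals are i.i.d. copies of a positive random variable $X$ with
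$$\mathbb E[X]=1/\lambda<\infty,\qquad \alpha(s)=\mathbb E[e^{-sX}].$$
No density, phase-type structure or light tail is assumed.

Each task passes through a transmission queue and then a computation queue. Both are single-server, first-come first-served queues with infinite buffers. The service times $S_{n,t}$ and $S_{n,c}$ are exponential with rates $\mu_t$ and $\mu_c$, and all intervals and service times are independent. Write
$$\mu_1=\min(\mu_t,\mu_c),\quad \mu_2=\max(\mu_t,\mu_c),\quad \eta=\mu_t+\mu_c,\quad m=\mu_t\mu_c .$$
Throughout the paper we assume stability, $\lambda<\mu_1$.

Let $T_n$ be the stationary system time of task $n$. Unrolling the two queue recursions as in [15] gives
$$T_0=\sup_{n\ge0}\Big(M_n-\sum_{i=0}^{n-1}X_{-i}\Big),\qquad
M_n=\max_{0\le j\le n}\Big(\sum_{i=0}^{j}S_{-i,c}+\sum_{i=j}^{n}S_{-i,t}\Big).\tag{1}$$
For small $\epsilon>0$, stability gives $\mu_1\alpha(\epsilon)<\mu_1-\epsilon$. Hence
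$$\mathbb E[e^{\epsilon T_0}]\le\sum_{n\ge0}(n+1)\Big(\frac{\mu_1}{\mu_1-\epsilon}\Big)^{n+2}\alpha(\epsilon)^n<\infty,$$
and all moments of $T_0$ are finite.

## III. Timeliness of Information Framework

*1) Timeliness of Information:* The age $\Delta(t)$ is the time since the generation of the most recently completed task. Between the completions of tasks $n-1$ and $n$, it grows from $T_{n-1}$ to $X_n+T_n$. By the ergodic theorem, its time average is [1], [2]
$$\bar\Delta=\lambda\big(\mathbb E[X_0T_0]+\tfrac12\mathbb E[X^2]\big).\tag{2}$$

*2) Process-related Timeliness of Information:* Let $\Delta$ have the time-average distribution of the age. The same argument gives [1], [3]
$$\mathbb E[e^{-s\Delta}]=\frac\lambda s\,\mathbb E\big[(1-e^{-sX_0})e^{-sT_0}\big],\qquad s>0.\tag{3}$$
For the Gauss–Markov source of [1], with variance $\sigma^2$ and parameter $\kappa>0$, the time-average mean squared estimation error is
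$$\bar V=\sigma^2\big(1-\mathbb E[e^{-\kappa\Delta}]\big).$$

*3) The Tandem Functional:* All our results are expressed through one linear functional $\mathcal L$, which we now construct. Put
$$F(t)=m\,\alpha(\eta-t)\quad(t\le\eta),\qquad G(t)=\sqrt{F(2t)}\quad(t\le\eta/2).$$
For $i=1,2$, let $r_i$ be the usual GI/M/1 root, that is, the unique solution in $(0,\mu_i)$ of
$$r_i=\mu_i\,\alpha(\mu_i-r_i),$$
and let $\theta_i=\mu_i-r_i$.

**Lemma 1.**

(a) The equation $G(t)=t$ has a smallest positive root $c$. It satisfies $c<\sqrt m\le\eta/2$ and $q:=G'(c)\in(0,1)$. The equation $G(t)=-t$ has a unique root $c_-$, which is negative.

(b) The set
$$\Omega=\{u\in\mathbb C:\ c_-<\operatorname{Re}u<c,\ |u|<G(\operatorname{Re}u)\}$$
is a Jordan domain that contains $0$ and is symmetric about the real axis. On its boundary, $|u|=G(\operatorname{Re}u)\le c$.

(c) For $c<r\le\mu_2$, the equation $rv=F(r+v)$ has a smallest positive root $v=R(r)$. It satisfies $R(r)<\mu_2$ and $r+R(r)<\eta$. Either $R(r)\le c$ or $R(R(r))<c$.

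*Proof:* See Appendix A. ∎

Let $\phi$ be the conformal map of the unit disk onto $\Omega$ with $\phi(0)=0$ and $\phi'(0)>0$. By Carathéodory's theorem, it extends to a homeomorphism of the closures. By symmetry, it maps $[0,1]$ increasingly onto $[0,c]$ and the upper half circle onto the upper boundary arc. For $0<t<\pi$ and $0<z\le1$, set
$$\vartheta(t)=\eta-2\operatorname{Re}\phi(e^{it}),\qquad
W(z,t)=\frac2\pi\,\frac{\sin t\;\operatorname{Im}\phi(e^{it})}{z+z^{-1}-2\cos t}.$$

Suppose $\psi$ is holomorphic in $\Omega$, continuous on its closure, and real on the real axis. The Taylor coefficients of $\psi\circ\phi$ of order $n\ge1$ are the Fourier sine coefficients of $\operatorname{Im}\psi(\phi(e^{it}))$. Summing the Taylor series gives Schwarz's formula
$$\psi(\phi(z))-\psi(0)=\frac2\pi\int_0^\pi\frac{\sin t\;\operatorname{Im}\psi(\phi(e^{it}))}{z+z^{-1}-2\cos t}\,dt,\qquad 0<z<1.\tag{4}$$
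The weight $W$ is positive and strictly increasing in $z$. Taking $\psi(u)=u$, and using monotone convergence at $z=1$, we get
$$\int_0^\pi W(z,t)\,dt=\phi(z),\qquad 0<z\le1.\tag{5}$$

For a continuous real function $g(\theta)$ on $(0,\infty)$, define
$$\Psi_g(r)=\begin{cases}\displaystyle\int_0^\pi W(\phi^{-1}(r),t)\,g(\vartheta(t))\,dt,&0<r\le c,\\[2mm]
\Psi_g(R(r))+\big(r-R(r)\big)\,g\big(\eta-r-R(r)\big),&c<r\le\mu_2.\end{cases}\tag{6}$$
By Lemma 1(c), the second line is used at most twice. Finally, define
$$\mathcal L[g]=\frac{\Psi_g(\mu_2)-\Psi_g(\mu_1)}{\mu_2-\mu_1}.\tag{7}$$
If $\mu_1=\mu_2$, then $\mathcal L[g]$ means the left derivative of $\Psi_g$ at $\mu_2$. Its existence for the functions used below is part of Lemma 2. The functional always acts on the variable $\theta$.

## IV. Timeliness of Information at Edge Tier: GI/M/1 – ·/M/1 Tandem

For $s\ge0$ and $\theta>0$, write
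$$D_s(\theta)=(\eta+s)(\theta+s)+m\,\alpha(\theta).$$

### A. Timeliness of Information Analysis

The difficult term in (2) is $\mathbb E[X_0T_0]$, which involves the backlog of both queues.

**Proposition 1.** For renewal task generation with $\lambda<\min(\mu_t,\mu_c)$ and $\mathbb E[X^2]<\infty$, the timeliness of information is
$$\boxed{\ \bar\Delta=\frac{\lambda\,\mathbb E[X^2]}2+\frac1{\mu_t}+\frac1{\mu_c}+\lambda m\,\mathcal L\!\left[\frac{-\alpha'(\theta)}{\theta\,D_0(\theta)}\right].}\tag{8}$$

*Proof:* We express $\{T_0>x\}$ as a ruin event, evaluate ruin probabilities through $\mathcal L$, and then compute $\mathbb E[X_0T_0]$.

*1) Reduction to a ruin problem.* Consider an auxiliary tandem with infinitely many jobs waiting at its first server at time $0$ and none at its second. Job $i\ge0$ needs time $S_{-i,c}$ at the first server and $S_{-i,t}$ at the second. Then $M_n$ in (1) is the time of the $(n+1)$-th departure.

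Weber's theorem [14] concerns initially empty exponential single-server queues in series with infinite buffers. It states that, for any arrival sequence independent of the services, the law of the departure process does not depend on the order of the servers. Apply it to each finite number of jobs arriving at time $0$. Since $(M_n)$ is independent of $(X_n)$, we may assume that the first auxiliary server has rate $\mu_2$ and the second has rate $\mu_1$. The joint law of $(X_0,M_0,T_0)$ is unchanged.

Let $K(y)$ be the number of auxiliary departures by time $y$, and let $J(y)$ be the number of jobs at the second auxiliary server. Then $Z=(K,J)$ is a Markov chain on $\mathbb Z_{\ge0}^2$ with transitions
$$(k,j)\to(k,j+1)\ \text{ at rate }\mu_2,\qquad (k,j)\to(k+1,j-1)\ \text{ at rate }\mu_1\mathbf 1\{j\ge1\}.$$
It starts from $(0,0)$, and (1) becomes
$$\{T_0>x\}=\Big\{K\Big(x+\sum_{i=0}^{n-1}X_{-i}\Big)\le n\text{ for some }n\ge0\Big\}.\tag{9}$$
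Let $Y_1,Y_2,\dots$ be i.i.d. copies of $X$, independent of $Z$. For a starting state $\zeta$, define the ruin probability
$$p(\zeta)=P_\zeta\big(K(Y_1+\dots+Y_n)\le n\text{ for some }n\ge0\big).$$

*2) Calculation of ruin probabilities.* Call $(u,v)\in\mathbb C^2$ *admissible* if
$$|u|,|v|\le\mu_2,\qquad \theta:=\eta-u-v\in(0,\infty),\qquad uv=m\,\alpha(\theta).$$
For such a pair, put
$$\chi_j(u)=(u-\mu_1)(u/\mu_2)^j,\qquad f(k,j)=\alpha(\theta)^k\,[\chi_j(u)-\chi_j(v)].\tag{10}$$

**Lemma 2.**

(a) For every admissible pair, every state $\zeta$ and every $y\ge0$,
$$\mathbb E_\zeta[f(Z(y))]=e^{-\theta y}f(\zeta),\qquad |f(\zeta)|\le4\mu_2\,p(\zeta).$$

(b) Let $\gamma$ be a nonnegative measure on the states with $\sum_\zeta\gamma(\zeta)p(\zeta)<\infty$. Suppose that a continuous real function $g$ satisfies $\sum_\zeta\gamma(\zeta)f(\zeta)=(u-v)g(\theta)$ for all admissible pairs. Then $\mathcal L[g]$ exists and
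$$\sum_\zeta\gamma(\zeta)p(\zeta)=\mathcal L[g].$$
Moreover, for every admissible pair of positive numbers,
$$\Psi_g(u)-\Psi_g(v)=(u-v)\,g(\eta-u-v).\tag{11}$$

*Proof:* See Appendix B. ∎

*3) Calculation of $\mathbb E[X_0T_0]$.* A suitable choice of $\gamma$ captures the dependence between the generation interval and the system time.

**Lemma 3.** For $s\ge0$ and measurable $h\ge0$ with $\mathbb E[h(X)]<\infty$,
$$\mathbb E\Big[h(X_0)\int_{M_0}^{T_0}e^{-sx}dx\Big]=m\,\mathcal L\!\left[\frac{\mathbb E[h(X)e^{-\theta X}]}{(\theta+s)\,D_s(\theta)}\right].\tag{12}$$

*Proof:* See Appendix C. ∎

Take $s=0$ and $h(x)=x$. The left side of (12) is $\mathbb E[X_0(T_0-M_0)]$, and $\mathbb E[Xe^{-\theta X}]=-\alpha'(\theta)$. Since $M_0=S_{0,t}+S_{0,c}$ is independent of $X_0$, we have $\lambda\mathbb E[X_0M_0]=1/\mu_t+1/\mu_c$. Substituting in (2) proves (8). ∎

### B. Process-related Timeliness of Information Analysis

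Lemma 3 also determines the whole age distribution, and no second moment is needed.

**Proposition 2.** For renewal task generation with $\lambda<\min(\mu_t,\mu_c)$ and every $\kappa>0$, the process-related timeliness is $\bar V=\sigma^2(1-\mathbb E[e^{-\kappa\Delta}])$, where
$$\boxed{\ \mathbb E[e^{-\kappa\Delta}]=\frac{\lambda m\,(1-\alpha(\kappa))}{\kappa(\kappa+\mu_t)(\kappa+\mu_c)}-\lambda m\,\mathcal L\!\left[\frac{\alpha(\theta)-\alpha(\theta+\kappa)}{(\theta+\kappa)\,D_\kappa(\theta)}\right].}\tag{13}$$

*Proof:* In (3) with $s=\kappa$, substitute
$$e^{-\kappa T_0}=e^{-\kappa M_0}-\kappa\int_{M_0}^{T_0}e^{-\kappa x}dx .$$
The first term gives the first term of (13), because $M_0$ and $X_0$ are independent. For the second, apply Lemma 3 with $s=\kappa$ and $h(x)=1-e^{-\kappa x}$. ∎

### C. System Time Analysis

**Proposition 3.** For renewal task generation with $\lambda<\min(\mu_t,\mu_c)$ and every $x\ge0$,
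$$P(T_0>x)=\mathcal L[e^{-\theta x}],\qquad \mathbb E[T_0]=\mathcal L[1/\theta].\tag{14}$$

*Proof:* Let $\gamma_x$ be the law of $Z(x)$ started from $(0,0)$. By (9) and the Markov property, $\sum\gamma_xp=P(T_0>x)$. Since $f(0,0)=u-v$, Lemma 2(a) gives $\sum\gamma_xf=(u-v)e^{-\theta x}$. Lemma 2(b) yields the first formula. For the second, apply it to $\gamma=\int_0^\infty\gamma_x\,dx$, for which $\sum\gamma p=\mathbb E[T_0]<\infty$. ∎

### D. Special Cases

Let $\delta=\mu_2-\mu_1>0$. The pairs $(\mu_2,r_1)$ and $(\mu_1,r_2)$ are admissible. By (11), every function $g$ occurring in Propositions 1–3 therefore satisfies
$$\delta\,\mathcal L[g]=(\mu_2-r_1)\,g(\theta_1)-(\mu_1-r_2)\,g(\theta_2)+\Psi_g(r_1)-\Psi_g(r_2).\tag{15}$$
Only the last difference involves the conformal map.

For equal rates, the metrics in the following corollaries are obtained by letting $\mu_2\downarrow\mu_1$. Indeed, couple the systems by scaling the service times. Then (1) increases to its equal-rate value, and (2) and (3) pass to the limit by monotone and dominated convergence.

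**Poisson Task Generation:** This is the setting of [1].

**Corollary 1.** If $X$ is exponential and $\delta>0$, Propositions 1–3 hold with
$$\mathcal L[g]=\frac{\theta_2g(\theta_1)-\theta_1g(\theta_2)}{\delta},\qquad\theta_i=\mu_i-\lambda.$$
In particular,
$$\bar\Delta=\frac1\lambda+\frac1{\mu_t}+\frac1{\mu_c}+\frac{\lambda^2}{\mu_t^2(\mu_t-\lambda)}+\frac{\lambda^2}{\mu_c^2(\mu_c-\lambda)}+\frac{\lambda^2}{\mu_t\mu_c(\mu_t+\mu_c-\lambda)}.\tag{16}$$

*Proof:* Here $r_1=r_2=\lambda$, so the last difference in (15) vanishes. Also $-\alpha'(\theta_i)=\lambda/\mu_i^2$ and $D_0(\theta_i)=\mu_i(\eta-\lambda)$. Put $a_i=\mu_i\theta_i$, so that $a_2-a_1=\delta(\eta-\lambda)$. The last term of (8) equals
$$\frac{\lambda^2}{a_2-a_1}\Big(\frac{a_2}{\mu_1a_1}-\frac{a_1}{\mu_2a_2}\Big)=\lambda^2\Big(\frac1{\mu_1a_1}+\frac1{\mu_2a_2}+\frac1{m(\eta-\lambda)}\Big).\qquad∎$$

Equation (16) is Proposition 1 of [1]. The factor $\mu_c+\mu_c-\lambda$ printed there is a misprint, as the proof in [1] shows. Likewise, (13) now evaluates the quantity in Proposition 2 of [1]. For example, at $(\lambda,\mu_t,\mu_c,\kappa)=(1,2,3,1)$ both expressions give $\bar V=97\sigma^2/120$.

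**Periodic Task Generation:** The conformal map also drops out for a clock-driven device.

**Corollary 2.** If $X=1/\lambda$ is constant and $\delta>0$, Propositions 1–3 hold with
$$\delta\,\mathcal L[g]=(\mu_2-r_1)g(\theta_1)-(\mu_1-r_2)g(\theta_2)+(r_1-r_2)g(\theta_1+\theta_2).$$
In particular,
$$\bar\Delta=\frac1{2\lambda}+\frac1{\theta_1}+\frac1{\theta_2}+\frac{r_1-r_2}{\delta\,(\theta_1+\theta_2)}.\tag{17}$$

*Proof:* We have $r_1r_2=m\,\alpha(\theta_1)\alpha(\theta_2)=m\,\alpha(\theta_1+\theta_2)$, so $(r_1,r_2)$ is admissible. Apply (11) to the last difference in (15). By (2), $\bar\Delta=1/(2\lambda)+\mathbb E[T_0]$. Now use (14), together with $\mu_2-r_1=\theta_1+\delta$ and $\mu_1-r_2=\theta_2-\delta$. ∎

## V. An Illustrative Case Study

### A. Algorithm Design

For other interval distributions, the formulas require $\phi$. Let $\mathcal C$ be the set of holomorphic functions $\omega$ on the unit disk with $\omega(0)=0$ and $|\omega|\le c$. Using radial boundary values, define
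$$(\Phi\omega)(z)=z\exp\Big(\frac1{2\pi}\int_0^{2\pi}\frac{e^{it}+z}{e^{it}-z}\,\log G\big(\operatorname{Re}\omega(e^{it})\big)\,dt\Big).\tag{18}$$
Let $\|\cdot\|$ be the $L^2$ norm on the unit circle with normalized arc length.

**Proposition 4.** Under the assumptions of Sec. II, $\Phi$ maps $\mathcal C$ into itself and is a contraction with constant $q=G'(c)<1$. The iterates $\phi_0=0$, $\phi_{n+1}=\Phi\phi_n$ satisfy
$$\|\phi_n-\phi\|\le c\,q^n .$$

*Proof:* See Appendix D. ∎

The map can also be avoided at the cost of an explicit error interval.

**Corollary 3.** For continuous $g$ and $b,b'\in(0,c]$, there is $\xi\in[\eta-2c,\ \eta-2c_-]$ such that
$$\Psi_g(b)-\Psi_g(b')=(b-b')\,g(\xi).$$

*Proof:* Assume $b>b'$. The weight $W(\phi^{-1}(b),t)-W(\phi^{-1}(b'),t)$ is positive, and its integral is $b-b'$ by (5). Apply the mean value theorem for integrals. ∎

For unequal rates, (6) and (7) reduce $\mathcal L[g]$ to at most four values of $g$ and one such difference. Corollary 3 thus bounds all the metrics above from both sides using scalar roots only.

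### B. Performance Evaluation

Take $\lambda=1$, $\mu_t=2$ and $\mu_c=3$. Consider a device that keeps every second sample of a rate-2 Poisson stream. Its intervals are Erlang with $\alpha(s)=4/(2+s)^2$, and
$$r_1=3-\sqrt5,\qquad r_2=\frac{7-\sqrt{33}}2,$$
$$c=\frac{7-\sqrt{49-16\sqrt6}}4\approx0.967,\qquad c_-=\frac{7-\sqrt{49+16\sqrt6}}4\approx-0.598 .$$
Since $r_2<r_1<c$, equations (8) and (15) and Corollary 3 give
$$\bar\Delta=\frac{19}{12}+(3-r_1)\,g(2-r_1)-(2-r_2)\,g(3-r_2)+(r_1-r_2)\,g(\xi)$$
for some $\xi\in[3.06,\,6.20]$, where $g$ is the decreasing function
$$g(\theta)=\frac{48}{\theta(2+\theta)\,[5\theta(2+\theta)^2+24]}.$$
Evaluating this expression, (16) and (17) gives the following values.

| Task generation | ToI |
|---|---|
| Periodic | 1.5335 |
| Erlang-2 | between 1.8605 and 1.8615 |
| Poisson | 2.1806 |

At the same task rate, the Poisson formula overstates the ToI by about 17% for the Erlang device and 42% for the periodic one.

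This example also shows that finitely many exponential terms do not suffice in general. By (14) and (15), $P(T_0>x)$ is a combination of two exponentials plus $\int e^{-\theta x}\nu(d\theta)$, where $\nu$ is a positive measure of mass $r_1-r_2>0$. The measure $\nu$ has no atoms, because the upper boundary of $\Omega$ is a graph and so $\vartheta$ is injective. If the Laplace transform of $T_0$ were rational, Stieltjes inversion would force $\nu$ to have finite support. Hence the transform is not rational, although the intervals and the service times are all of phase type.

## VI. Conclusion

We derived the exact ToI, process-related ToI and system time distribution for two stable exponential queues in tandem under renewal task generation. The formulas extend the edge-tier results of [1] from one interval distribution to all of them, with a finite second moment needed only for the average age. The analysis relies on having two stages with independent exponential services. It does not cover the shared fog server of [1] or feedback policies such as zero-wait.

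## Appendix A: Proof of Lemma 1

(a) A Laplace transform is log-convex. Hence $F$ and $G$ are log-convex, and in particular convex. They are also strictly increasing.

We have $G(0)>0$ and $G(\eta/2)=\sqrt m\le\eta/2$. If equality holds, then $\mu_1=\mu_2$, and the left derivative of $G$ at $\eta/2$ is $\mu_1/\lambda>1$. In either case, $G(t)<t$ for some $t\in(0,\eta/2)$. So the root $c$ exists to the left of this $t$, and convexity gives $0<G'(c)<1$. Also $c=G(c)<G(\eta/2)=\sqrt m$.

The function $G(t)+t$ is strictly increasing, is positive at $0$, and tends to $-\infty$ as $t\to-\infty$. This gives $c_-$.

(b) We have $G(t)>|t|$ on $(c_-,c)$, with equality at both ends. So $\Omega$ is the region between the two graphs $\pm\sqrt{G(t)^2-t^2}$, which meet only at their endpoints. On these graphs, $|u|=G(\operatorname{Re}u)\le G(c)=c$.

(c) On $\{u,v>0,\ u+v\le\eta\}$, define
$$\ell(u,v)=\log u+\log v-\log F(u+v).$$
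This function is strictly concave and vanishes at $(c,c)$, $(\mu_2,r_1)$ and $(\mu_2,\mu_1)$.

On the segment from $(c,c)$ to $(\mu_2,r_1)$, we have $\ell\ge0$, $u+v<\eta$ and $v\le\max(c,r_1)$. This segment contains a point with first coordinate $r$, and $\ell(r,v)\to-\infty$ as $v\downarrow0$. Hence $R(r)$ exists, $r+R(r)<\eta$, and $R(r)\le\max(c,r_1)<\mu_2$.

Suppose $R(r)>c$, so that $c<R(r)\le r_1$. The strictly concave function $\ell(\mu_2,\cdot)$ has zeros $r_1<\mu_1$, so its derivative at $r_1$ is positive. Since $(\log F)'$ is nondecreasing, for $c\le u\le r_1$ we get
$$\partial_u\ell(u,c)=\frac1u-(\log F)'(u+c)\ge\frac1{r_1}-(\log F)'(r_1+\mu_2)>0 .$$
Therefore $\ell(R(r),c)>0$, which gives $R(R(r))<c$. ∎

## Appendix B: Proof of Lemma 2

*1) Eigenfunction property.* Note that $uv\ne0$. At a state with $j\ge1$, the generator of $Z$ multiplies $\alpha(\theta)^k\chi_j(u)$ by
$$\mu_2\Big(\frac u{\mu_2}-1\Big)+\mu_1\Big(\frac{\alpha(\theta)\mu_2}u-1\Big)=u+v-\eta=-\theta .$$
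The same holds with $v$ in place of $u$. At a state with $j=0$,
$$\mu_2[f(k,1)-f(k,0)]=\alpha(\theta)^k(u-v)(u+v-\eta)=-\theta f(k,0).$$
Moreover,
$$|f(k,j)|\le4\mu_2\,\alpha(\theta)^k,\qquad 0<\alpha(\theta)<1.\tag{19}$$
Thus $f$ is a bounded eigenfunction of a bounded generator, and $\mathbb E_\zeta[f(Z(y))]=e^{-\theta y}f(\zeta)$.

*2) Optional stopping.* Let
$$(k_n,j_n)=Z(Y_1+\dots+Y_n)-(n,0),\qquad \tau=\inf\{n\ge0:k_n\le0\}.$$
Then $p(\zeta)=P_\zeta(\tau<\infty)$. Since $k_0\ge0$ and $k_{n+1}\ge k_n-1$, we have $k_\tau=0$ on $\{\tau<\infty\}$.

Running $Z$ for one interval multiplies the conditional mean of $f$ by $\mathbb E[e^{-\theta X}]=\alpha(\theta)$. Subtracting $(1,0)$ divides $f$ by $\alpha(\theta)$. Hence $f(k_{n\wedge\tau},j_{n\wedge\tau})$ is a martingale, and it is bounded by (19).

Fix an integer $b\ge1$. Whenever $k_n\le b$, the conditional probability of no departure during the next $b$ intervals is at least $\alpha(\mu_1)^b>0$, and that event forces ruin. So on $\{\tau=\infty\}$, almost surely $k_n\le b$ only finitely often. Thus $k_n\to\infty$ on this event, and the martingale tends to $0$ there by (19). Bounded convergence gives
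$$f(\zeta)=\mathbb E_\zeta\big[\chi_{j_\tau}(u)-\chi_{j_\tau}(v);\ \tau<\infty\big].\tag{20}$$
Since $|\chi_j|\le2\mu_2$, this completes the proof of (a).

*3) The boundary value problem.* Define
$$H(u)=\sum_\zeta\gamma(\zeta)\,\mathbb E_\zeta\big[(u/\mu_2)^{j_\tau};\ \tau<\infty\big],\qquad \psi(u)=(u-\mu_1)H(u).$$
The power series $H$ has nonnegative coefficients, and $H(\mu_2)=\sum\gamma p<\infty$. It is therefore holomorphic for $|u|<\mu_2$ and continuous for $|u|\le\mu_2$. Summing (20) against $\gamma$ gives
$$\psi(u)-\psi(v)=(u-v)\,g(\eta-u-v)\quad\text{for all admissible }(u,v).\tag{21}$$

For $u\in\partial\Omega$, Lemma 1 gives $|u|\le c<\mu_2$, $2\operatorname{Re}u<\eta$ and $u\bar u=F(u+\bar u)$. So $(u,\bar u)$ is admissible, and (21) reads
$$\operatorname{Im}\psi(u)=\operatorname{Im}u\cdot g(\eta-2\operatorname{Re}u).$$
By (4), $\psi(r)-\psi(0)=\Psi_g(r)$ for $0<r<c$. This identity extends to $r=c$ by (5) and dominated convergence, because $g\circ\vartheta$ is bounded. For $c<r\le\mu_2$, the pair $(r,R(r))$ is admissible. Comparing (21) with the second line of (6), at most twice, extends the identity to all $r\in(0,\mu_2]$. In particular, (11) holds.

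Finally, $\psi(\mu_1)=0$. If $\mu_1<\mu_2$, then
$$\mathcal L[g]=\frac{\psi(\mu_2)}{\mu_2-\mu_1}=H(\mu_2).$$
If $\mu_1=\mu_2$, then $[\psi(\mu_2)-\psi(r)]/(\mu_2-r)=H(r)\to H(\mu_2)$ as $r\uparrow\mu_2$. In both cases $\mathcal L[g]=\sum\gamma p$. ∎

## Appendix C: Proof of Lemma 3

Start $Z$ from $(0,0)$ and define
$$\gamma(\zeta)=\int_0^\infty e^{-sx}\,\mathbb E\big[h(X_0);\ M_0\le x,\ Z(x+X_0)-(1,0)=\zeta\big]\,dx .$$
On $\{M_0\le x\}$, the condition in (9) fails for $n=0$. The conditions for $n\ge1$ describe ruin from the state $Z(x+X_0)-(1,0)$, with intervals $X_{-1},X_{-2},\dots$. By the Markov property,
$$\sum\gamma p=\int_0^\infty e^{-sx}\,\mathbb E[h(X_0);\ M_0\le x<T_0]\,dx,$$
which is the left side of (12).

This quantity is finite. In the original system, task $0$ never waits after task $-1$ has left, so $T_0-M_0\le T_{-1}$. The variable $T_{-1}$ is integrable and independent of $X_0$. By Lemma 2(a), $\sum\gamma|f|$ is then finite too, which justifies the interchanges below.

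Fix an admissible pair and write $Z(M_0)=(1,N)$. Condition on $X_0$, and apply the strong Markov property at $M_0$ together with Lemma 2(a). This gives
$$\begin{aligned}\sum\gamma f&=\mathbb E\Big[h(X_0)\,f(0,N)\int_{M_0}^\infty e^{-sx}e^{-\theta(x+X_0-M_0)}dx\Big]\\
&=\frac{\mathbb E[h(X)e^{-\theta X}]}{\theta+s}\;\mathbb E\big[e^{-sM_0}f(0,N)\big].\end{aligned}\tag{22}$$

The time $M_0$ consists of a rate-$\mu_2$ service followed by a rate-$\mu_1$ service. The variable $N$ counts the points of a rate-$\mu_2$ Poisson process during the latter service. Hence
$$\mathbb E\big[e^{-sM_0}\chi_N(u)\big]=\frac{m\,(u-\mu_1)}{(\mu_2+s)(\eta+s-u)}=\frac m{\eta+s-u}-\frac m{\mu_2+s}.$$
Subtract the same identity for $v$, and use $u+v=\eta-\theta$ and $uv=m\alpha(\theta)$:
$$\mathbb E\big[e^{-sM_0}f(0,N)\big]=\frac{m\,(u-v)}{(\eta+s-u)(\eta+s-v)}=\frac{m\,(u-v)}{D_s(\theta)}.$$
Substituting in (22) and applying Lemma 2(b) proves (12). ∎

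## Appendix D: Proof of Proposition 4

Let $\Lambda_\omega$ be the exponent in (18). Its real part is the Poisson integral of $\log G(\operatorname{Re}\omega)$, which takes values in $[\log G(-c),\log c]$. Hence $\Lambda_\omega$ belongs to the Hardy space $H^2$, $\Lambda_\omega(0)$ is real, and $\operatorname{Re}\Lambda_\omega\le\log c$. In particular, $\Phi\omega\in\mathcal C$.

For $\omega,\tilde\omega\in\mathcal C$, we have
$$\|\Phi\omega-\Phi\tilde\omega\|\le c\,\|\Lambda_\omega-\Lambda_{\tilde\omega}\|\le\sqrt2\,c\,\|\operatorname{Re}(\Lambda_\omega-\Lambda_{\tilde\omega})\|\le\sqrt2\,q\,\|\operatorname{Re}(\omega-\tilde\omega)\|=q\,\|\omega-\tilde\omega\|.$$
The four steps are justified as follows.

1. The exponential is $c$-Lipschitz on the half-plane $\{\operatorname{Re}\Lambda\le\log c\}$.
2. Parseval's identity applies to $\Lambda_\omega-\Lambda_{\tilde\omega}$, which is real at $0$.
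3. Log-convexity gives $0\le(\log G)'\le G'(c)/G(c)=q/c$ on $(-\infty,c]$.
4. Parseval's identity applies to $\omega-\tilde\omega$, which vanishes at $0$.

By Lemma 1(b), $\phi\in\mathcal C$. The function $\phi(z)/z$ is continuous and has no zeros on the closed disk, and it is positive at $0$. It therefore has a holomorphic logarithm that is real at $0$. The real part of this logarithm has boundary values $\log|\phi|=\log G(\operatorname{Re}\phi)$, so the logarithm equals $\Lambda_\phi$. Thus $\Phi\phi=\phi$, and $\|\phi_n-\phi\|\le q^n\|\phi\|\le c\,q^n$. ∎
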